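# SPINNING PLATES AND SQUAD SYSTEMS: A TWO-STATE PROOF OF INDEXABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the indexability theorems of Glazebrook, Kirkbride and Ruiz-Hernandez for finite-state spinning plates and squad systems. Their criteria for strict indexability, under both average and discounted rewards, follow from a single observation: where a run of equal actions ends, the asset is trapped in at most two states, and optimality there is one linear inequality in the subsidy. No policy has to be evaluated outside such a pair of states. A second short argument recovers their sufficient condition for indexability, a weak inequality on the transition rates. It also extends that condition to discounted rewards and gives a min–max formula for the index.

*Keywords:* Indexability; Markov decision problem; restless bandit; Whittle index

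2020 Mathematics Subject Classification: Primary 90C40; Secondary 90C39

## 1. Introduction

A plate on a pole gathers speed while someone attends to it and slows down when left alone. A member of a sports squad does the opposite, tiring when played and recovering when rested. Glazebrook, Kirkbride and Ruiz-Hernandez (2006), henceforth GKR, turned these pictures into models of investment in assets and of their exploitation. In both models, the two available actions move an asset in opposite directions along a line, one step at a time.

The models are restless bandits in the sense of Whittle (1988), whose heuristic ranks each asset by the subsidy needed to make resting it worthwhile. The ranking makes sense when the assets are *indexable*. For spinning plates with average rewards, GKR give a sufficient condition for indexability (their Theorems 1 and 2) and characterize strict indexability (Theorem 3). The result they single out as their main one, Theorem 4, gives strict indexability and a closed-form index under discounting. Theorems 5–8 are the counterparts for the squad system.

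The existing arguments compare threshold policies globally. For average rewards, GKR study the upper envelope of the threshold reward rates and find its breakpoints recursively. For discounted rewards, they evaluate every threshold policy from every initial state and compare the resulting sums of products. The threshold method is developed further by Gittins *et al.* (2011, Section 6.5) and, for average rewards, by Ayesta *et al.* (2019, Propositions 1–3). An alternative is to verify the partial conservation laws of Niño-Mora (2001), (2002) and appeal to his general indexability theorem. Niño-Mora (2023, Section 5) surveys both routes.

We take an optimal policy, whatever its shape, and inspect it only where a run of equal actions ends. This proves Theorems 3, 4, 7 and 8 of GKR together. It needs no envelope, recursion or sums of products, and no preliminary reduction of the discounted problem to threshold policies. The only result we import is the discounted optimality equation.

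Some ingredients are not new. The trapping of the asset in two adjacent states underlies Lemma 1 of GKR, and our formula (3) corresponds to their (26). The ratio that gives the index is a marginal productivity rate in Niño-Mora's sense. The passage from a local comparison to a global one recalls the monotone case of optimal stopping (Chow *et al.* (1971)). Our contribution is to apply that comparison at the ends of runs.

Section 2 sets up an asset general enough to cover both models, and Section 3 contains the main proof. Section 4 treats indexability without strictness, and Section 5 obtains the squad system by reflection. State spaces are finite throughout, as they are in the theorems of GKR.

## 2. A bi-directional asset and its subsidy problem

Indexability is a property of individual assets, so we consider only one.

**Definition 1.** An *asset* has the integer states $\underline K\le x\le\overline K$, where $\underline K<\overline K$, and two actions.

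(i) When *active* in $x$, it earns at rate $A(x)$ and moves to $x+1$ at rate $\lambda(x)$.

(ii) When *passive* in $x$, it earns at rate $P(x)+W$ and moves to $x-1$ at rate $\mu(x)$. Here $W\in\mathbb R$ is the *subsidy*.

We have $\lambda(\overline K)=\mu(\underline K)=0$, and the other transition rates are positive. The functions $A$ and $P$ are arbitrary. *Family 1 (spinning plates)* is the case $A=P=R$.

For uniform notation, give $\lambda(\underline K-1)$ and $\mu(\overline K+1)$ any positive values. Rewards and values at states outside the range will appear only with coefficient zero.

A *policy* $\pi$ assigns an action to each state. Fix $\alpha\ge0$. If $\alpha>0$, let $U^\pi(x)$ be $\alpha$ times the expected reward from initial state $x$, discounted at rate $\alpha$. If $\alpha=0$, let it be the long-run average reward from $x$. Put $U(x)=\max_\pi U^\pi(x)$. For $\underline K\le y\le\overline K+1$, the *monotone policy* $(y)$ is passive exactly in the states $x\ge y$, and its value is written $U^y(x)$.

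We select an optimal policy $\pi_W$ by resolving ties in favour of passivity.

* **Average rewards.** Under any policy the asset moves in one direction until it is trapped in a pair $\{y-1,y\}$, with $y-1$ active and $y$ passive. The pair is a single absorbing state if $y$ is $\underline K$ or $\overline K+1$. The average reward is then the number $G_y$ that $(y)$ earns from every initial state. As in GKR, we take $\pi_W=(y)$ for the least $y$ maximizing $G_y$.

* **Discounted rewards.** By standard theory (Puterman (1994, Chapters 6 and 11)),
$$
U(x)=\max\left\{\frac{\alpha A(x)+\lambda(x)U(x+1)}{\alpha+\lambda(x)},\ \frac{\alpha\{P(x)+W\}+\mu(x)U(x-1)}{\alpha+\mu(x)}\right\},\tag{1}
$$
and a policy is optimal from every state if and only if it always chooses a maximizing action. We let $\pi_W$ be passive exactly where the second term attains the maximum. GKR select the monotone optimal policy with the largest passive set. This is $\pi_W$ whenever $\pi_W$ is monotone, as it will be under their hypotheses.

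In both cases $\pi_W$ is optimal from every state, and
$$
\text{if }\pi_W\text{ is active in }x,\text{ then }U^y(x)<U(x)\text{ for all }y\le x.\tag{2}
$$
For $\alpha=0$ this holds because we chose the least maximizer. For $\alpha>0$ it holds because $(y)$ is passive in $x$, so $U^y(x)$ is at most the second term in (1).

**Definition 2.** Let $b(W)$ be the set of states in which $\pi_W$ is passive. The asset is *indexable* if $b(W)$ increases with $W$, is empty for all sufficiently negative $W$, and contains every state for all sufficiently large $W$. Its *index* is then $I(x)=\inf\{W:x\in b(W)\}$. It is *strictly indexable* if, in addition, $I$ is one-to-one.

## 3. Strict indexability with average or discounted rewards

Consider a two-state chain that leaves its initial state at rate $p$ and returns at rate $q$. At time $t$ it is in the other state with probability $p(1-e^{-(p+q)t})/(p+q)$. Integrating against $\alpha e^{-\alpha t}\,dt$, or letting $t\to\infty$ if $\alpha=0$, gives the other state the weight $p/(p+q+\alpha)$.

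Started from $x$, policy $(x)$ keeps the asset in $\{x-1,x\}$ and policy $(x+1)$ keeps it in $\{x,x+1\}$. Hence
$$
U^x(x)=(1-m)\{P(x)+W\}+mA(x-1),\qquad m=\frac{\mu(x)}{\lambda(x-1)+\mu(x)+\alpha},\tag{3}
$$
$$
U^{x+1}(x)=(1-l)A(x)+l\{P(x+1)+W\},\qquad l=\frac{\lambda(x)}{\lambda(x)+\mu(x+1)+\alpha}.\tag{4}
$$
Their difference is
$$
D_x(W):=U^x(x)-U^{x+1}(x)=\gamma(x)W-n(x),
$$
where
$$
\gamma(x)=1-l-m,\qquad n(x)=(1-l)A(x)+lP(x+1)-(1-m)P(x)-mA(x-1).\tag{5}
$$
Note that $\gamma(\underline K)=1-l>0$ and $\gamma(\overline K)=1-m>0$ for every asset.

A *run* is a maximal interval of states on which $\pi_W$ takes the same action.

**Lemma 1.** *If $x$ is the lowest state of a passive run, then $D_x(W)\ge0$. If $x$ is the highest state of an active run, then $D_x(W)<0$.*

*Proof.* In the first case $\pi_W$, started from $x$, acts exactly as $(x)$ does. Thus $U^x(x)=U(x)\ge U^{x+1}(x)$. In the second case it acts exactly as $(x+1)$ does, so $U^{x+1}(x)=U(x)>U^x(x)$ by (2). ∎

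**Theorem 1.** *For any $\alpha\ge0$, the following assertions are equivalent.*

(a) *The asset is indexable and its index is strictly decreasing.*

(b) *We have $\gamma(x)>0$ in every state, and $w(x):=n(x)/\gamma(x)$ is strictly decreasing.*

*When they hold, $b(W)=\{x:w(x)\le W\}$ and $I=w$. For $\alpha=0$, they are also equivalent to strict indexability.*

*Proof.* Assume (b). If $x$ is passive, let $y\le x$ be the lowest state of its run. Lemma 1 gives
$$
W\ge w(y)\ge w(x).
$$
If $x$ is active, let $z\ge x$ be the highest state of its run. Lemma 1 gives
$$
W<w(z)\le w(x).
$$
So $x$ is passive exactly when $W\ge w(x)$. This proves (a) and $I=w$.

Assume (a), and fix $x$. For $W$ just below $I(x)$, the state $x$ is the highest of an active run. For $W$ just above $I(x)$, it is the lowest of a passive run. By Lemma 1, the affine function $D_x$ is negative just to the left of $I(x)$ and nonnegative just to the right. It therefore has positive slope and vanishes at $I(x)$. Thus $\gamma(x)>0$ and $w(x)=I(x)$, which gives (b).

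Finally, for $\alpha=0$ each $\pi_W$ is monotone, so any index is weakly decreasing. It is then one-to-one if and only if it is strictly decreasing. ∎

### 3.1. Family 1 (spinning plates)

It remains to write Theorem 1 in the notation of GKR. Put
$$
\phi(x)=\frac{\lambda(x-1)}{\lambda(x-1)+\mu(x)},\qquad g(x)=R(x)\phi(x)+R(x-1)\{1-\phi(x)\},\qquad \underline K\le x\le\overline K+1.
$$

**Corollary 1.** (GKR, Theorems 3 and 4.) *Consider an asset from family 1.*

(i) *Let $\alpha=0$. The asset is strictly indexable if and only if both $\phi(x)$ and*
$$
\frac{g(x+1)-g(x)}{\phi(x)-\phi(x+1)}\tag{6}
$$
*are strictly decreasing on $\underline K\le x\le\overline K$. The index is then (6).*

(ii) *Let $\alpha>0$. Suppose that $\{\lambda(x-1)+\alpha\}\{\mu(x+1)+\alpha\}>\lambda(x)\mu(x)$ in every state, and that*
$$
\frac{\lambda(x)\{\lambda(x-1)+\mu(x)+\alpha\}\Delta R(x+1)+\mu(x)\{\lambda(x)+\mu(x+1)+\alpha\}\Delta R(x)}{\{\lambda(x-1)+\alpha\}\{\mu(x+1)+\alpha\}-\lambda(x)\mu(x)}\tag{7}
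$$
*is strictly decreasing, where $\Delta R(x)=R(x)-R(x-1)$. Then the asset is strictly indexable with index (7).*

*Proof.* With $A=P=R$, (5) reads $n(x)=l\,\Delta R(x+1)+m\,\Delta R(x)$. If $\alpha=0$, then $l=\phi(x+1)$ and $m=1-\phi(x)$, so $n(x)$ and $\gamma(x)$ are the numerator and denominator of (6). Recall that $\gamma(\overline K)>0$ automatically. For $\alpha>0$, multiplying $n(x)$ and $\gamma(x)$ by the product of the denominators of $l$ and $m$ gives the numerator and denominator of (7). Now apply Theorem 1. ∎

**Remarks 1.** 1. Expression (6) is equation (19) of GKR. Collecting the terms in $R(x)$ turns (7) into their equation (28).

2. In the discounted case, the optimality of monotone policies is a conclusion of the proof, since $\{x:w(x)\le W\}$ is an upper interval. No monotonicity of $R$ was used.

## 4. Indexability without strictness

We now drop the requirement that $w$ be ordered and allow $\gamma$ to vanish. Let
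$$
c_x(k)=\prod_{j=x}^{k-1}\frac{\lambda(j)}{\lambda(j)+\alpha}\quad(k\ge x),\qquad c_x(k)=\prod_{j=k+1}^{x}\frac{\mu(j)}{\mu(j)+\alpha}\quad(k<x).
$$
This is the expected discount factor for a direct passage from $x$ to $k$. It equals $1$ if $\alpha=0$.

**Theorem 2.** *Let $\alpha\ge0$. If $\gamma(x)\ge0$ in every state, then the asset is indexable, and*
$$
I(x)=\min_{\underline K\le y\le x}\ \max_{x\le z\le\overline K}\ \frac{\sum_{k=y}^z c_x(k)\,n(k)}{\sum_{k=y}^z c_x(k)\,\gamma(k)}.\tag{8}
$$
*A fraction with denominator zero is read as $+\infty$ if its numerator is positive, and as $-\infty$ otherwise.*

*Proof.* Start the asset in $x$. If $x$ is passive, $\pi_W$ acts as $(y)$, where $y\le x$ is the lowest state of its run. If $x$ is active, $\pi_W$ acts as $(z+1)$, where $z\ge x$ is the highest state of its run. Optimality and (2) therefore give
$$
x\in b(W)\iff\text{there is a }y\le x\text{ with }U^y(x)\ge U^{z+1}(x)\text{ for all }z\ge x.
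$$
Policies $(k)$ and $(k+1)$ differ only in state $k$, and both take the asset directly from $x$ to $k$. Hence $U^k(x)-U^{k+1}(x)=c_x(k)D_k(W)$, and summing yields
$$
U^y(x)-U^{z+1}(x)=\sum_{k=y}^z c_x(k)\{\gamma(k)W-n(k)\}.
$$
This is nonnegative exactly when $W$ is at least the fraction in (8). So $x\in b(W)$ exactly when $W$ is at least the right-hand side of (8). That quantity is finite, because the denominator is positive whenever $y=\underline K$ or $z=\overline K$. ∎

**Corollary 2.** (GKR, Theorem 1, with an explicit index.) *In family 1 with $\alpha=0$, if $\phi$ is weakly decreasing, then the asset is indexable. With the same convention on zero denominators,*
$$
I(x)=\min_{\underline K\le y\le x}\ \max_{x<z\le\overline K+1}\frac{g(z)-g(y)}{\phi(y)-\phi(z)}.
$$

*Proof.* Here $\gamma(k)=\phi(k)-\phi(k+1)\ge0$ and $n(k)=g(k+1)-g(k)$, so the sums in (8) telescope. ∎

**Remarks 2.** 1. Formula (8) has the shape of the min–max formula of isotonic regression (Barlow *et al.* (1972)), although for $\alpha>0$ its weights depend on $x$.

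2. The recursive description of the index in Theorem 2 and Lemma 2 of GKR can now be read off. In the setting of Corollary 2, $G_y=g(y)+W\phi(y)$. Suppose that $\pi_W=(t)$ with $t>\underline K$. As $W$ grows the threshold can only fall. It first does so when some line $G_y$ with $y<t$ catches up with $G_t$, that is, at the subsidy
$$
\min_{y<t,\ \phi(y)>\phi(t)}\frac{g(t)-g(y)}{\phi(y)-\phi(t)}.
$$
The least minimizer $y$ is the new threshold, and this subsidy is the index of the states $y,\dots,t-1$. One starts from $t=\overline K+1$. If $R$ is increasing, the first such subsidy is nonnegative, which is why GKR can start at $W=0$.

3. For $\alpha>0$, Theorem 2 shows that the rate inequality in Corollary 1(ii), even in its weak form, is enough for indexability. This goes beyond the discounted theorems of GKR, as the following example shows.

**Example 1.** Take family 1 on $\{0,1,2\}$, with $R(x)=x$, $\alpha=1$, and all nonzero rates equal to $1$. Then $\gamma=(\tfrac23,\tfrac13,\tfrac23)$, $n=(\tfrac13,\tfrac23,\tfrac13)$ and $c_x(k)=2^{-|x-k|}$. The ratios $w=(\tfrac12,2,\tfrac12)$ are not ordered, and (8) gives $I=(\tfrac45,\tfrac54,\tfrac12)$. At $W=1$ the passive set is $\{0,2\}$, so $\pi_W$ is not monotone. The example also shows that the last sentence of Theorem 1 does not extend to $\alpha>0$.

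## 5. Family 2 (the squad system)

An asset of *family 2* in state $y$ earns $R(y)$ and moves down at rate $\nu(y)$ when active. When passive, it earns only the subsidy and moves up at rate $\rho(y)$. Here $\nu(\underline K)=\rho(\overline K)=0$, and the other rates are positive, including the notional $\rho(\underline K-1)$ and $\nu(\overline K+1)$.

The substitution $x=-y$ produces an asset as in Definition 1, with
$$
\lambda(x)=\nu(-x),\qquad \mu(x)=\rho(-x),\qquad A(x)=R(-x),\qquad P=0.
$$
It preserves the rule of resolving ties in favour of passivity. In terms of $y$, the quantities in (3)–(5) are
$$
l=\frac{\nu(y)}{\nu(y)+\rho(y-1)+\alpha},\qquad m=\frac{\rho(y)}{\nu(y+1)+\rho(y)+\alpha},\qquad n=(1-l)R(y)-mR(y+1).
$$
Write $\psi(y)=\nu(y)/\{\nu(y)+\rho(y-1)\}$ for $\underline K\le y\le\overline K+1$.

**Corollary 3.** (GKR, Theorems 5, 7 and 8.) *Consider an asset from family 2.*

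(i) *If $\alpha=0$ and $\psi$ is weakly increasing, then the asset is indexable.*

(ii) *Let $\alpha=0$. The asset is strictly indexable if and only if both $\psi(y)$ and*
$$
\frac{R(y)\{1-\psi(y)\}-R(y+1)\{1-\psi(y+1)\}}{\psi(y+1)-\psi(y)}\tag{9}
$$
*are strictly increasing on $\underline K\le y\le\overline K$. The index is then (9).*

(iii) *Let $\alpha>0$. Suppose that $\{\nu(y+1)+\alpha\}\{\rho(y-1)+\alpha\}>\nu(y)\rho(y)$ in every state, and that*
$$
\frac{R(y)\{\rho(y-1)+\alpha\}\{\nu(y+1)+\rho(y)+\alpha\}-R(y+1)\rho(y)\{\nu(y)+\rho(y-1)+\alpha\}}{\{\nu(y+1)+\alpha\}\{\rho(y-1)+\alpha\}-\nu(y)\rho(y)}\tag{10}
$$
*is strictly increasing. Then the asset is strictly indexable with index (10).*

*Proof.* If $\alpha=0$, then $l=\psi(y)$ and $m=1-\psi(y+1)$, so $n$ and $\gamma$ are the numerator and denominator of (9). For $\alpha>0$, clearing the denominators of $l$ and $m$ gives those of (10). Apply Theorem 2 for (i) and Theorem 1 for (ii) and (iii), noting that reflection reverses the order of the states. ∎

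**Remark 3.** In case (i) the index is given by (8) after reflection. The argument of Remark 2.2 applies with $G=W\psi(y)+R(y)\{1-\psi(y)\}$ as the reward rate of the policy that is active exactly in the states from $y$ upwards. It yields the recursion (37)–(39) of GKR, and hence their Theorem 6.
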